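# A Short Convergence Proof for the Gap Function Approach to the Generalized Nash Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reconsider the barrier method of Kubota and Fukushima for convex generalized Nash equilibrium problems with shared linear equalities and smooth convex individual inequalities. Their main result assumes that the Jacobian of the players' gradient mapping is positive definite. It states that stationary points of a regularized gap function solve the barrier games, and that their accumulation points solve the original game under the Mangasarian-Fromovitz constraint qualification. We give a short, self-contained proof that uses neither sensitivity analysis nor multiplier sequences. On the feasible set, the gap function is a sum of squares, which yields the first assertion. The second follows from one inequality, the monotonicity of the barrier gradient. Positive definiteness is needed only on a subspace, and a Slater condition at the accumulation point suffices.

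**Keywords.** Generalized Nash equilibrium problem, regularized gap function, barrier method, monotonicity.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), each of several players minimizes a cost over a set that depends on what the others do. We refer to Facchinei and Kanzow [2] for models and algorithms. A GNEP whose players solve smooth convex programs can be written as a quasi-variational inequality problem (QVIP) [7]. It can then be treated by minimizing the regularized gap function of Fukushima [4, 5]. In general, however, this function is nonsmooth and may have stationary points that are not solutions.

Kubota and Fukushima [11] overcame both obstacles for shared linear equalities by moving the individual inequalities into a logarithmic barrier. Their main result has two parts. Under rank and positive definiteness assumptions, stationary points of the gap function solve the barrier game [11, Theorem 5.4 and Corollary 5.1]. As the barrier parameter tends to zero, accumulation points satisfying the Mangasarian-Fromovitz constraint qualification (MFCQ) solve the GNEP [11, Theorem 6.1].

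Their proof, the only one we know, starts from the directional derivative formula for optimal value functions in [5, Theorem 3]. It shows that the multipliers in this formula are unique, rewrites the gradient, and cancels the multiplier terms. It then bounds a second family of multipliers by contradiction and passes to the limit in the Karush-Kuhn-Tucker (KKT) system.

Several other works are close to the present one. Dietrich [1] and Harms, Kanzow and Stein [8] studied the smoothness of gap functions for QVIPs with a moving set, that is, a fixed set subject to a variable translation. Kanzow and Steck [10] pass to the limit in QVIPs by approximating each test point with points feasible at the iterates. Jordan and Kamgarpour [9] use logarithmic barriers and approximate KKT conditions to compute approximate equilibria of constrained potential games.

In this paper, we prove both parts of the result of [11] from one observation: at every feasible point, the deviations allowed by the shared equalities form the same subspace $L$. The gap function can therefore be evaluated in closed form, and a deviation available at the limit can be applied unchanged to the iterates. The first fact replaces the sensitivity analysis, and the second replaces the multiplier analysis.

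The tools themselves are classical. We use a null-space basis and the least-squares merit function for equations [14], the descent direction of [4], and the monotonicity device of Minty [13]. Testing with strictly feasible points is standard for barrier methods [3], and Lemma 4.1 is the usual nearest-point proof of Gordan's alternative [6]. Our contribution is the short proof obtained by combining these tools. No result from the cited works is used without proof.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $F'(x)$ for the Jacobian of a mapping $F$. A square matrix $M$, not necessarily symmetric, is *positive definite on $L$* if $\langle d,Md\rangle>0$ for all nonzero $d\in L$.

## 2 GNEP with Shared Equality Constraints

Let $x=(x^1,\dots,x^N)\in\mathbb R^n$, where player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$ and $x^{-\nu}$ collects the other blocks. In GNEP $P$, player $\nu$ faces the problem

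$$
\begin{array}{ll}
\underset{x^\nu}{\text{minimize}} & \theta^\nu(x^\nu,x^{-\nu})\\
\text{subject to} & A_1x^1+\dots+A_Nx^N=b,\\
& h^\nu_j(x^\nu)\le 0,\quad j=1,\dots,l_\nu,
\end{array}\tag{1}
$$

where $A_\nu\in\mathbb R^{m\times n_\nu}$ and $b\in\mathbb R^m$. A point $x$ *solves* $P$ if every $x^\nu$ is optimal in (1) for the given $x^{-\nu}$. Put $A:=(A_1\ \cdots\ A_N)$ and

$$
\begin{aligned}
F(x)&:=\big(\nabla_{x^\nu}\theta^\nu(x)\big)_{\nu=1}^N, & X_0&:=\{x\mid Ax=b\},\\
\Sigma&:=\{x\mid h_j^\nu(x^\nu)\le0\ \ \forall\nu,j\}, & \Sigma_0&:=\{x\mid h_j^\nu(x^\nu)<0\ \ \forall\nu,j\}.
\end{aligned}
$$

The following assumption is in force throughout Sections 2–4.

**Assumption 2.1.** *Each $\theta^\nu(\cdot,x^{-\nu})$ is convex and differentiable. Each $h_j^\nu$ is convex and twice continuously differentiable. The mapping $F$ is continuous on $X_0\cap\Sigma$ and differentiable at the points of $X_0\cap\Sigma_0$.*

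The regularity of $F$ is not listed separately in [11], but it is used there whenever $F$ is differentiated or passed to the limit.

At a point $x\in X_0$, player $\nu$ can move to $x^\nu+d^\nu$ without violating the shared equalities exactly when $A_\nu d^\nu=0$. We therefore introduce the subspace

$$
L:=\ker A_1\times\dots\times\ker A_N\ \subseteq\ \ker A .
$$

A point $x\in X_0\cap\Sigma$ solves $P$ provided that

$$
\langle F(x),y-x\rangle\ge0\qquad\forall y\in(x+L)\cap\Sigma. \tag{2}
$$

Indeed, if $y^\nu$ is feasible in (1), then $y=(y^\nu,x^{-\nu})$ lies in $(x+L)\cap\Sigma$, and convexity gives $\theta^\nu(y)-\theta^\nu(x)\ge\langle F(x),y-x\rangle\ge0$.

## 3 Barrier Problem and Regularized Gap Function

For $\rho>0$ and $x\in\Sigma_0$, let

$$
B(x):=-\sum_{\nu=1}^N\sum_{j=1}^{l_\nu}\log\big(-h_j^\nu(x^\nu)\big),\qquad G_\rho(x):=F(x)+\rho\nabla B(x).
$$

Since $t\mapsto-\log(-t)$ is convex and increasing for $t<0$, the function $B$ is convex and twice continuously differentiable on the open convex set $\Sigma_0$. In the notation of [11], $G_\rho=F-\rho E$.

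In the barrier game $P_\rho$, player $\nu$ minimizes $\theta^\nu-\rho\sum_j\log(-h_j^\nu)$ subject to the shared equalities alone. Each player thus minimizes a convex function on a relatively open subset of an affine space. Hence $x\in X_0\cap\Sigma_0$ solves $P_\rho$ if and only if

$$
\langle G_\rho(x),d\rangle=0\qquad\forall d\in L. \tag{3}
$$

Fix a symmetric positive definite matrix $H$. The regularized gap function of $P_\rho$ is defined on $\Sigma_0$ by

$$
f_\rho(x):=-\inf_{y\in S_0(x)}\Big\{\langle G_\rho(x),y-x\rangle+\tfrac12\langle y-x,H(y-x)\rangle\Big\},
$$

where

$$
S_0(x):=\Big\{y\ \Big|\ A_\nu y^\nu+\sum_{\nu'\ne\nu}A_{\nu'}x^{\nu'}=b,\ \ \nu=1,\dots,N\Big\}.
$$

Let $Q_\rho$ denote the problem of minimizing $f_\rho$ over $X_0\cap\Sigma_0$. A point $x\in X_0\cap\Sigma_0$ is *stationary* for $Q_\rho$ if the derivative of $f_\rho$ at $x$ vanishes along every direction in $\ker A$. When $\nabla f_\rho(x)$ exists, this is the condition used in [11].

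Choose a matrix $Z$ whose columns are a basis of $L$ with $Z^\top HZ=I$. (If $L=\{0\}$, then $Z$ is empty and (3) holds trivially.) For $x\in X_0\cap\Sigma_0$ we have $S_0(x)=x+L$, so the substitution $y=x+Zu$ gives

$$
f_\rho(x)=-\min_u\Big\{\langle Z^\top G_\rho(x),u\rangle+\tfrac12\|u\|^2\Big\}=\tfrac12\|Z^\top G_\rho(x)\|^2. \tag{4}
$$

In particular, $f_\rho$ is differentiable along $X_0$, and its zeros there are the solutions of $P_\rho$.

**Theorem 3.1.** *Let $x$ be a stationary point of $Q_\rho$. If $G_\rho'(x)$ is positive definite on $L$, then $x$ satisfies (3) and so solves $P_\rho$. This hypothesis holds for every $\rho>0$ if $F'(x)$ is positive definite on $L$.*

*Proof.* Put $r:=Z^\top G_\rho(x)$ and $d:=Zr\in L\subseteq\ker A$. Differentiating (4) along $d$ and using stationarity, we obtain

$$
0=\langle r,Z^\top G'_\rho(x)d\rangle=\langle d,G_\rho'(x)d\rangle .
$$

Hence $d=0$. The columns of $Z$ are independent, so $r=0$, which is (3). The last assertion holds because $G_\rho'=F'+\rho\nabla^2B$ and $B$ is convex. ∎

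**Remark 3.1.** The differentiability of $f_\rho$ off $X_0$, established in [11, Theorem 5.3], is not needed below, but it comes from the same substitution. Suppose, as in [11], that each $A_\nu$ has full row rank, and put $w^\nu:=A_\nu^\top(A_\nu A_\nu^\top)^{-1}(b-Ax)$. Then $S_0(x)=x+w+L$, and

$$
f_\rho(x)=\tfrac12\|Z^\top(G_\rho(x)+Hw)\|^2-\langle G_\rho(x),w\rangle-\tfrac12\langle w,Hw\rangle\qquad\forall x\in\Sigma_0 .
$$

Since $w$ is affine in $x$, the function $f_\rho$ is differentiable at every point of $\Sigma_0$ at which $F$ is.

## 4 Convergence of the Barrier Method

The method of [11] is as follows.

**Algorithm 4.1.** *Given positive numbers $\rho_k\to0$, compute a stationary point $x_k$ of $Q_{\rho_k}$ for $k=1,2,\dots$.*

Let $\bar x\in X_0\cap\Sigma$. We say that the *Slater condition* holds at $\bar x$ if

$$
(\bar x+L)\cap\Sigma_0\ne\emptyset, \tag{5}
$$

that is, if each player has a strictly feasible response to $\bar x^{-\nu}$. Let $\gamma^\nu:=\{j\mid h_j^\nu(\bar x^\nu)=0\}$. The MFCQ [12], in the form assumed in [11], requires for each $\nu$ that

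$$
\sum_{j\in\gamma^\nu}\lambda_j\nabla h_j^\nu(\bar x^\nu)+A_\nu^\top\mu=0,\quad\lambda\ge0\quad\Longrightarrow\quad\lambda=0,\ \mu=0 .
$$

We recall why this implies (5).

**Lemma 4.1.** *If the MFCQ holds at $\bar x\in X_0\cap\Sigma$, then so does the Slater condition.*

*Proof.* We construct a point $z$ in (5) block by block. If $\gamma^\nu$ is empty, take $z^\nu:=\bar x^\nu$. Otherwise, let $g_j$ be the orthogonal projection of $\nabla h_j^\nu(\bar x^\nu)$ onto $\ker A_\nu$, and let $p$ be the point of least norm in the convex hull of $\{g_j\mid j\in\gamma^\nu\}$. Since $(\ker A_\nu)^\perp$ is the range of $A_\nu^\top$, the MFCQ gives $p\ne0$. By $p\in\ker A_\nu$ and the minimality of $\|p\|$,

$$
\langle\nabla h_j^\nu(\bar x^\nu),p\rangle=\langle g_j,p\rangle\ge\|p\|^2>0\qquad\forall j\in\gamma^\nu .
$$

Thus $z^\nu:=\bar x^\nu-tp$ satisfies all of player $\nu$'s inequalities strictly for small $t>0$. ∎

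We can now prove the main theorem.

**Theorem 4.1.** *Suppose that $F'(x)$ is positive definite on $L$ for every $x\in X_0\cap\Sigma_0$. Let $\bar x$ be an accumulation point of a sequence $\{x_k\}$ generated by Algorithm 4.1. If the MFCQ, or merely the Slater condition, holds at $\bar x$, then $\bar x$ solves GNEP $P$.*

*Proof.* Passing to a subsequence, assume $x_k\to\bar x$. Then $\bar x$ belongs to the closed set $X_0\cap\Sigma$, and (5) holds by hypothesis or by Lemma 4.1.

Take any $z\in(\bar x+L)\cap\Sigma_0$ and put $d:=z-\bar x\in L$. Since $x_k+d\to z$ and $\Sigma_0$ is open, $x_k+d\in\Sigma_0$ for all large $k$. The convexity of $B$ gives $\langle\nabla B(x_k),d\rangle\le\langle\nabla B(x_k+d),d\rangle$. By Theorem 3.1, therefore,

$$
0=\langle F(x_k)+\rho_k\nabla B(x_k),d\rangle\le\langle F(x_k)+\rho_k\nabla B(x_k+d),d\rangle. \tag{6}
$$

As $\nabla B(x_k+d)\to\nabla B(z)$ and $\rho_k\to0$, we conclude that $\langle F(\bar x),z-\bar x\rangle\ge0$.

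Now let $y\in(\bar x+L)\cap\Sigma$. For $0<t\le1$, the point $(1-t)y+tz$ lies in $(\bar x+L)\cap\Sigma_0$ by convexity, so it may take the place of $z$ in the inequality just proved. Letting $t\to0$ gives (2) at $\bar x$. ∎

Theorem 3.1 contains [11, Theorem 5.4 and Corollary 5.1], and Theorem 4.1 contains [11, Theorem 6.1]. Those results require positive definiteness on all of $\mathbb R^n$ and full row rank of every $A_\nu$. The rank condition is part of the MFCQ, but it is not needed under (5). The boundedness of $\Sigma$, also assumed in [11, Theorem 6.1], serves only to guarantee that an accumulation point exists.

## 5 Extension to Shared Inequality Constraints

Let $\hat P$ be the game obtained from (1) by replacing $Ax=b$ with $Ax\le b$. Following [11], give each player a slack vector $s^\nu\ge0$ and impose $\sum_\nu(A_\nu x^\nu+s^\nu)=b$. The resulting game $\check P$ has the form (1), with gradient mapping $\check F(x,s)=(F(x),0)$ and subspace

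$$
\check L=\{(d,\sigma)\mid\sigma^\nu=-A_\nu d^\nu,\ \nu=1,\dots,N\}.
$$

We suppose that $\check P$ satisfies Assumption 2.1.

Every nonzero $(d,\sigma)\in\check L$ has $d\ne0$. The Jacobians of $\check F$ and of the barrier mapping $\check G_\rho$ of $\check P$ have the quadratic forms

$$
\langle d,F'(x)d\rangle\qquad\text{and}\qquad\langle d,G_\rho'(x)d\rangle+\rho\sum_{\nu,i}(\sigma_i^\nu/s_i^\nu)^2 .
$$

They are therefore positive definite on $\check L$ whenever $F'(x)$ and $G'_\rho(x)$, respectively, are positive definite. Thus [11, Theorem 7.2] is Theorem 3.1 applied to $\check P$. Theorem 4.1 applies as well, even though $\check F'$ is singular.

**Corollary 5.1.** *Let $F'(x)$ be positive definite for all $x\in\Sigma_0$ with $Ax<b$. Let $(\bar x,\bar s)$ be an accumulation point of Algorithm 4.1 applied to $\check P$, and suppose that the Slater condition for $\check P$ holds there. Then $(\bar x,\bar s)$ solves $\check P$. If, for each $i$, the numbers $\bar s_i^1,\dots,\bar s_i^N$ are all zero or all positive, then $\bar x$ solves $\hat P$.*

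*Proof.* The first assertion is Theorem 4.1. For the second, which corresponds to [11, Theorem 7.1], note that $\bar x$ is feasible for $\hat P$. Let $\bar x^\nu+d^\nu$ be a feasible response to $\bar x^{-\nu}$ in $\hat P$, and put $\sigma^\nu:=-A_\nu d^\nu$. If $\bar s_i^\nu=0$, then $(A\bar x)_i=b_i$, and hence $\sigma_i^\nu\ge0$. It follows that $(\bar x^\nu+td^\nu,\bar s^\nu+t\sigma^\nu)$ is a feasible response in $\check P$ for small $t>0$. Thus $\theta^\nu(\bar x^\nu+td^\nu,\bar x^{-\nu})\ge\theta^\nu(\bar x)$ for such $t$, and by convexity also for $t=1$. ∎

The corollary concerns the stationary points themselves. We make no claim about the slack correction step of [11, Algorithm 7.1].

## 6 Conclusion

We have derived the main result of Kubota and Fukushima, under weaker hypotheses, from the identity (4) and the inequality (6). The shared equalities enter only through the fixed subspace $L$. The barrier enters only through its smoothness and convexity, so the proof applies unchanged to any sum of twice continuously differentiable convex barriers, one for each player.
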